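# STOCHASTIC PROGRAMS WITH FIXED RECOURSE AND QUADRATIC COSTS: SOLVABILITY WITHOUT CONVEXITY FOR FIXED MATRICES AND BOUNDED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wets showed that the deterministic equivalent of a two-stage stochastic linear program with fixed recourse keeps much of the regularity of a linear program. We extend his conclusions to finitely many stages and quadratic costs. The principal result needs no convexity: if all matrices are fixed and the random right-hand sides and linear costs are bounded, then a finite infimum is attained. Some optimal policy obeys a bound which depends on the matrices and the size of the data, but not on the distribution or the filtration. Integer variables are allowed when the matrices are rational. Feasibility is treated in §3 and the main argument in §§4 and 5. In §6 the technology matrix may be random, subject to a variance condition; for continuous variables the objective is then Lipschitz on bounded parts of the set where it is finite. Section 7 gives solvability, and also stability for convex programs with polyhedral induced constraints. The examples of §8 mark the limits of these results and include a stochastic linear program with a finite duality gap.

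## 1. Introduction

For two stages, linear costs and a weak covariance condition, Wets (1974) reaches four main conclusions.

- **(A)** A decision has expected cost below $+\infty$ exactly when recourse is almost surely possible (his Theorem 4.1).
- **(B)** On the feasible set the objective is either identically $-\infty$, or finite, convex and Lipschitz (Theorems 7.6 and 7.7).
- **(C)** If the technology matrix is fixed and the data have compact support, a finite infimum is attained (Theorem 8.6).
- **(D)** If the induced constraints are polyhedral, a program with finite value is stable (Theorem 8.11).

His proofs use convexity and the decomposition of the recourse problem into finitely many linear pieces.

Our principal result, Theorem 7.1, keeps the hypotheses of (C) on the data and removes the restrictions to linear costs, two stages and continuous variables. The cost may be an indefinite quadratic with a fixed matrix, and the stages may depend on one another in any way. Any of the variables may be integer, provided the matrices are rational. If the data are bounded by $\rho\ge1$, a feasible program then either decreases without bound along a ray or has an optimal policy bounded by $\kappa\rho$. The constant $\kappa$ is the same for every probability model.

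We also extend (A), (B) and (D) to quadratic costs and several stages, with a random technology matrix. Here we use a variance condition, which is stronger than Wets's covariance condition. The Lipschitz property is local and concerns continuous variables. The remainder of (B), and (D), need convexity as well.

For deterministic quadratic programs, attainment is the theorem of Frank and Wolfe (1956), and the ray criterion is due to Eaves (1971). Klatte (1985) studied their Lipschitz behavior. For integer variables see Meyer (1974), Bank and Hansel (1984), and Del Pia, Dey and Molinaro (2017). These results apply to finitely many scenarios, but they give no bound independent of the number of scenarios and their probabilities, so one cannot pass to a limit.

The general existence theorems for stochastic programs assume compactness [Evstigneev (1976)], or that the recession directions of nonpositive cost form a linear space or vanish [Pennanen and Perkkiö (2012), Pennanen, Perkkiö and Rásonyi (2017)]. We make no such assumption. Multistage feasibility and Lipschitz questions go back to Olsen (1976), and convex quadratic recourse was studied by Rockafellar and Wets (1986). To our knowledge Theorem 7.1 is new for indefinite costs even with two stages and continuous variables.

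Two ideas in the proof have ancestors. Subtracting a recession direction from a large solution is the device of the classical proofs of the Frank–Wolfe theorem, for instance Blum and Oettli (1972). Lemma 3.1 is a pathwise relative of the scenario-independent bounds for linear and integer programs on finite trees in Aschenbrenner and Hemmecke (2007), Cslovjecsek et al. (2020), and Reiman, Wan and Wang (2020). What joins them here is a stopping argument, which brings a policy close to the directions of zero curvature without raising its cost on any path.

## 2. Statement of the problem

Let $(\Omega,\mathcal F,P)$ be a complete probability space, and let $\mathcal F_1\subset\dots\subset\mathcal F_r$ be sub-$\sigma$-fields containing the null sets. A *policy* is a random vector $y=(y_1,\dots,y_r)$ whose real component $y_t$ is $\mathcal F_t$-measurable. No integrability is required. Components chosen at the same stage share a $\sigma$-field, and the two-stage case is $\mathcal F_1=\dots=\mathcal F_r=\mathcal F$. The problem is

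$$
\begin{aligned}
\text{Find }\inf\ & E\{(x,y)\cdot D(x,y)+c\cdot x+q\cdot y\}\\
\text{subject to }& Ax=b,\quad x\ge0,\quad Tx+Wy\le p\ \text{ a.s.},
\end{aligned}\tag{2.1}
$$

over $x\in R^n$ and policies $y$. The data $A,b,c,W,D$ are fixed, $D$ is symmetric, and $q,p,T$ are random. Equations and sign restrictions on $y$ are written as inequalities. Thus $W$ contains all coefficients of $y$, including those linking the later stages. As in Wets (1974), an expectation is $+\infty$ when the positive part of the integrand is not integrable.

In the *mixed-integer case* some prescribed components of $x$ and $y$ must be integers, and we assume that $A,W,D$ are rational. Otherwise we speak of the *continuous case*.

**DEFINITION 2.2.** The *variance condition* holds if the entries of $b,c,q,p,T$ are bounded in absolute value by an $\mathcal F_1$-measurable variable $\rho\ge1$ with $E\rho^2<\infty$.

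We assume this throughout. For two stages it says that the data have second moments. For more stages it also requires the later data to be bounded given $\mathcal F_1$.

Let $K_2$ be the set of $x\in R^n$ for which some policy $y$ satisfies $Tx+Wy\le p$ and the integer restrictions on $y$. Let $Z(x)$ be the infimum of the expected cost over these policies. The *deterministic equivalent program* minimizes $Z(x)$ under the first-stage constraints. For two stages, infimum and expectation can be interchanged [Rockafellar and Wets (1998), Thm. 14.60]. So in the continuous case with $D=0$, $Z$ is Wets's objective.

We write $|\cdot|$ for the maximum norm, $\|M\|$ for the sum of the absolute values of the entries of $M$, and $E[X;B]$ for $E[X1_B]$. Scalars are added to vectors and compared with them componentwise. Relations between random variables hold almost surely.

Most of the work concerns the *standard program*

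$$
\text{Find }\inf J(z)=EF(z),\quad F(z)=z\cdot Hz+g\cdot z,\qquad Mz\le h,\quad z_j\in\mathbb Z\ \ (j\in I).\tag{2.3}
$$

Here $z=(z_1,\dots,z_N)$ is a policy for a filtration $\mathcal G_1\subset\dots\subset\mathcal G_N$. The matrices $M$ and $H=H^{\mathsf T}$ are fixed, and rational if $I\ne\emptyset$. The random vectors $g,h$ satisfy $|g|,|h|\le\sigma$, where $\sigma\ge1$ is $\mathcal G_1$-measurable and $E\sigma^2<\infty$. A policy is *moderate* if $|z|/\sigma$ is bounded; its cost is then integrable.

Problem (2.1) leads to (2.3) in two ways.

- *Freezing $x$* gives $z=y$, $M=W$ and $h=p-Tx$, up to an additive constant in the cost. One can take $\sigma=C\rho(1+|x|)$, with $C$ depending only on $D$.
- If $T$ is fixed (and rational in the mixed-integer case) and $\rho$ is constant, take $z=(x,y)$ and $\sigma=\rho$, with the first $n$ $\sigma$-fields trivial.

## 3. Feasibility

The first lemma contains no probability. It moves a vector slightly, one coordinate at a time, so that every inequality $u\cdot z\le0$ from a finite list which nearly holds comes to hold exactly. One need not know in advance which inequalities these will be.

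**LEMMA 3.1.** *For every finite set $U\subset R^N$ there are a constant $C\ge1$ and a Borel map $(z,\delta)\mapsto k\in R^N$, defined for $z\in R^N$ and $\delta>0$, such that $k_t$ depends only on $z_1,\dots,z_t,\delta$, and*

$$
|k-z|\le C\delta,\qquad u\cdot k\le(u\cdot z-\delta)^+\quad(u\in U).\tag{3.2}
$$

*If $U$ is rational, there is such a map for $\delta\ge1$ with values in $\mathbb Z^N$.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. A positive rescaling of the members of $U$ is compensated by multiplying $\delta$ by a constant $\ge1$. We may therefore suppose that their last coordinates are $0$, $1$ or $-1$.

Let $U'\subset R^{N-1}$ consist of the vectors $a$ with $(a,0)\in U$ and the sums $a+a'$ with $(a,1),(a',-1)\in U$. Write $z=(z',z_N)$. The induction hypothesis, used with $4\delta$, gives $k'$ such that

$$
|k'-z'|\le C'\delta,\qquad u'\cdot k'\le(u'\cdot z'-4\delta)^+\quad(u'\in U').
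$$

In the integer version let $L$ be a common denominator of $U$, apply the induction hypothesis to $z'/L$, and multiply the result by $L$. The same inequalities hold with a larger $C'$, and $k'\in L\mathbb Z^{N-1}$.

Let $\beta_u$ be $(u\cdot z-\delta)^+$, or its integer part in the integer version. In both versions

$$
(u\cdot z-2\delta)^+\le\beta_u\le(u\cdot z-\delta)^+.
$$

We seek $k=(k',k_N)$ with $u\cdot k\le\beta_u$ for all $u\in U$. This already holds when $u_N=0$. The remaining conditions are

$$
k_N\le\beta_u-a\cdot k'\quad(u=(a,1)),\qquad k_N\ge a'\cdot k'-\beta_v\quad(v=(a',-1)).
$$

They define a nonempty interval, because

$$
(a+a')\cdot k'\le((u+v)\cdot z-4\delta)^+\le\beta_u+\beta_v .
$$

Each upper bound is at least $z_N-2\delta-|a\cdot(k'-z')|$. Each lower bound is at most $z_N+2\delta+|a'\cdot(k'-z')|$. Hence the point $k_N$ of the interval nearest to $z_N$ lies within a constant multiple of $\delta$ from $z_N$. In the integer version the finite endpoints are integers, and we take the point nearest to $\lfloor z_N\rfloor$. All these operations are Borel. ∎

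It follows that a nearly feasible policy can be repaired without anticipation.

**LEMMA 3.3.** *There is a constant $C_1$, depending only on $M$ and $I$, with the following property. Let $z$ be feasible for (2.3), let $B\in\mathcal G_t$, and let $w$ be a policy, not necessarily feasible, with $w_s=z_s$ for $s<t$. Suppose $Mw\le h+\eta$ on $B$, where $\eta>0$ is $\mathcal G_t$-measurable, and $\eta\ge1$ if $I\ne\emptyset$. Then there is a feasible policy $\tilde z$ which agrees with $z$ off $B$ and in the components $s<t$, and satisfies $|\tilde z-w|\le C_1\eta$ on $B$.*

*Proof.* Apply Lemma 3.1 in the coordinates $t,\dots,N$ to the rows of $M$, the vector $w-z$ and $\delta=\eta$. Use the integer version if $I\ne\emptyset$. Put $k_s=0$ for $s<t$. Then $1_Bk$ is a policy, and on $B$ each row $M_i$ satisfies

$$
M_ik\le(M_iw-M_iz-\eta)^+\le h_i-M_iz .
$$

Take $\tilde z=z+1_Bk$. ∎

The choice $t=1$, $B=\Omega$, $w=0$, $\eta=\sigma$ shows that every feasible standard program has a moderate feasible policy.

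**THEOREM 3.4.** *Under the variance condition, $K_2=\{x\mid Z(x)<+\infty\}$. In the continuous case this set is closed and convex.*

*Proof.* If $x\in K_2$, freeze $x$ and use a moderate feasible policy. Outside $K_2$, $Z=+\infty$ by definition.

In the continuous case $K_2$ is plainly convex. If $y$ is feasible for $x$ and $x'\in K_2$, then $y$ violates the constraints for $x'$ by at most $n\rho|x-x'|$. Lemma 3.3 therefore gives a policy $y'$ feasible for $x'$ with

$$
|y'-y|\le C_1n\rho\,|x-x'|.\tag{3.5}
$$

Given a point in the closure of $K_2$, choose $x^\nu\in K_2$ converging to it with $\sum|x^{\nu+1}-x^\nu|<\infty$. Repeated use of (3.5) produces policies which converge almost surely. Their limit is feasible for the given point. ∎

## 4. Reduction of bounded policies

**DEFINITION 4.1.** A *descent ray* of (2.3) consists of a moderate feasible policy $z$ and a bounded policy $d$, with $Md\le0$ and $d_j\in\mathbb Z$ for $j\in I$, such that $J(z+\theta d)\to-\infty$ as $\theta\to+\infty$.

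The policies $z+\theta d$ are feasible for $\theta=1,2,\dots$, so a descent ray makes the infimum $-\infty$. Put

$$
\mathcal R=\{d\in R^N\mid Md\le0\},\qquad S=\{d\in\mathcal R\mid d\cdot Hd=0\}.
$$

The following fact is familiar from quadratic programming.

**LEMMA 4.2.** *If $d\cdot Hd\ge0$ on $\mathcal R$, then $S$ is a finite union of polyhedral cones. These are rational if $M$ and $H$ are.*

*Proof.* Let $d\in S$ lie in the relative interior of the face $G$ of $\mathcal R$. Then $d$ is a local minimizer of the quadratic form on the span of $G$, so $Hd\perp G$. Conversely, $d\in G$ and $Hd\perp G$ imply $d\cdot Hd=0$. Thus $S$ is the union of the cones $\{d\in G\mid Hd\perp G\}$. ∎

**PROPOSITION 4.3.** *There is a constant $\kappa_0$, depending only on $M,H,I$, with the following property. Suppose that $\sigma$ is constant and (2.3) has no descent ray. Then for each bounded feasible policy $z$ there is a feasible policy $\hat z$ with $|\hat z|\le\kappa_0\sigma$ and*

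$$
E[F(\hat z);B]\le E[F(z);B]\quad\text{for all }B\in\mathcal G_1.\tag{4.4}
$$

*Proof.* If $d\cdot Hd<0$ for some $d\in\mathcal R$, then $z$ and $d$ form a descent ray. (When $I\neq\emptyset$, the rational points are dense in $\mathcal R$, so $d$ can be taken integral.) We may thus assume that Lemma 4.2 applies.

*Step 1: the constants.* Write each cone of Lemma 4.2 by finitely many inequalities $u\cdot d\le0$, rational if $I\ne\emptyset$. Let $U$ consist of all these vectors $u$ and the negatives of the rows of $M$. Let $C_2=\max(1,\max_{u\in U}\|u\|)$, let $C_3$ be the constant of Lemma 3.1 for $U$, and put $C_4=1+C_1(1+\|M\|)$.

The set $S_1=\{d\in S\mid |d|\le1\}$ is compact and contains $0$. For every $\varepsilon>0$ there is $\gamma(\varepsilon)>0$ such that

$$
|e|\le1,\quad Me\le\gamma(\varepsilon),\quad e\cdot He\le\gamma(\varepsilon)\quad\Longrightarrow\quad\operatorname{dist}(e,S_1)<\varepsilon.\tag{4.5}
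$$

Otherwise a limit of counterexamples would belong to $S_1$ and be at distance at least $\varepsilon$ from it.

Put $\varepsilon_N=1/(2C_2C_3)$. For $t=N,\dots,1$ choose $\varepsilon_{t-1}>0$ such that

$$
C_4\varepsilon_{t-1}\le\varepsilon_t,\qquad 3(C_4\|H\|+N)\,\varepsilon_{t-1}\le\gamma(\varepsilon_t).\tag{4.6}
$$

Let $\kappa_0=1/\varepsilon_0$.

Suppose that $|z|\le\lambda$ for a constant $\lambda\ge\kappa_0\sigma$, so that $1\le\sigma\le\varepsilon_0\lambda$. It suffices to find a feasible $\hat z$ satisfying (4.4) and $|\hat z|\le\lambda/2$. Finitely many repetitions then prove the proposition.

*Step 2: moving close to $S$.* Call an index $t$ *good* at $\omega$ if some $d\in S_1$ satisfies $|z_s(\omega)-\lambda d_s|<\varepsilon_t\lambda$ for all $s\le t$. The index $0$ is always good. Let $\tau$ be the first index which is not good, with $\tau=N+1$ if there is none. For $t\le N$ we have $\{\tau=t\}\in\mathcal G_t$.

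On $\{\tau=t\}$ choose $d\in S_1$ showing that $t-1$ is good. Taking the first suitable member of a countable dense subset of $S_1$ makes $d$ a Borel function of $z_1,\dots,z_{t-1}$. On this event put

$$
w=(z_1,\dots,z_{t-1},\lambda d_t,\dots,\lambda d_N),
$$

and elsewhere put $w=z$. Since $Md\le0$ and $h\ge-\varepsilon_0\lambda$, on $\{\tau=t\}$ we have

$$
Mw\le\|M\|\varepsilon_{t-1}\lambda\le h+(1+\|M\|)\varepsilon_{t-1}\lambda .
$$

Apply Lemma 3.3 on each of the disjoint events $\{\tau=t\}$, $t\le N$. The result is a bounded feasible policy $\tilde z$, equal to $z$ on $\{\tau=N+1\}$, such that

$$
|\tilde z-\lambda d|\le C_4\varepsilon_{t-1}\lambda\quad\text{on }\{\tau=t\}.
$$

In all cases, therefore,

$$
\operatorname{dist}(\tilde z,S)\le\varepsilon_N\lambda.\tag{4.7}
$$

We compare the two costs on $\{\tau=t\}$. There $|\tilde z|\le2\lambda$, and $\tilde z\cdot H\tilde z=(\tilde z-\lambda d)\cdot H(\tilde z+\lambda d)$. Hence

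$$
F(\tilde z)\le(3C_4\|H\|+2N)\,\varepsilon_{t-1}\lambda^2 .
$$

On the other hand, $t$ is not good, so $\operatorname{dist}(z/\lambda,S_1)\ge\varepsilon_t$. Also $Mz/\lambda\le\varepsilon_0\le\gamma(\varepsilon_t)$. By (4.5), $z\cdot Hz>\gamma(\varepsilon_t)\lambda^2$, and so

$$
F(z)\ge(\gamma(\varepsilon_t)-N\varepsilon_{t-1})\lambda^2 .
$$

Now (4.6) shows that $F(\tilde z)\le F(z)$ almost surely on $\Omega$.

*Step 3: subtracting a direction in $S$.* Apply Lemma 3.1 to $U$, $\tilde z$ and $\delta=C_2\varepsilon_N\lambda\ge\sigma$, using the integer version if $I\ne\emptyset$. The result $k$ is a bounded policy.

By (4.7), at almost every $\omega$ the vector $\tilde z$ lies within $\varepsilon_N\lambda$ of one of the cones making up $S$. For each defining vector $u$ of that cone, $u\cdot\tilde z\le\delta$, and hence $u\cdot k\le0$. Thus $k\in S$ almost surely.

Put $\hat z=\tilde z-k$. Then $|\hat z|\le C_3\delta=\lambda/2$. The integer restrictions are preserved, and since $-M_i\in U$,

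$$
M_i\hat z\le M_i\tilde z+(-M_i\tilde z-\delta)^+=\max(M_i\tilde z,-\delta)\le h_i .
$$

So $\hat z$ is feasible.

For $B\in\mathcal G_1$, the vector $1_Bk$ is a bounded policy with values in $S$. As $k\cdot Hk=0$, the cost is affine in this direction:

$$
J(\hat z+\theta1_Bk)=J(\hat z)+\theta\,E[F(\tilde z)-F(\hat z);B].
$$

There is no descent ray, so the coefficient of $\theta$ is nonnegative. With Step 2 this gives (4.4). ∎

## 5. Arbitrary policies

We need the following existence theorem [Evstigneev (1976); see also Pennanen, Perkkiö and Rásonyi (2017)]. Let $f:R^N\times\Omega\to(-\infty,+\infty]$ be jointly measurable and bounded below by an integrable variable. Suppose that each $f(\cdot,\omega)$ has compact sublevel sets. Then $Ef(z(\omega),\omega)$ attains its infimum over all policies $z$.

**THEOREM 5.1.** *There is a constant $\kappa$, depending only on $M,H,I$, such that every feasible standard program (2.3) has exactly one of the following:*

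(i) *an optimal policy with $|z|\le\kappa\sigma$;*

(ii) *a descent ray.*

*Proof.* In case (i) the infimum is finite, so the two cases exclude each other. Suppose there is no descent ray. Let $z$ be feasible with $J(z)<+\infty$, so that $F(z)^+$ is integrable. Put $\sigma_t=\sigma+\max_{s<t}|z_s|$, with $\sigma_1=\sigma$, and let $\mathcal G_{N+1}=\mathcal F$.

For $t=N+1,N,\dots,1$ we construct a feasible policy $z^t$ which agrees with $z$ in the components $s<t$ and satisfies

$$
|z^t|\le\kappa_t\sigma_t,\qquad E[F(z^t);B]\le E[F(z);B]\tag{5.2}
$$

for every $B\in\mathcal G_t$ on which $\sigma_t$ is bounded. The constants $\kappa_t$ will depend only on $M,H,I$. Start with $z^{N+1}=z$ and $\kappa_{N+1}=1$.

Given $z^{t+1}$, partition $\Omega$ into the $\mathcal G_t$-measurable events

$$
B_{jl}=\{j\le\sigma_t<j+1,\ \ l\le|z_t|<l+1\},\qquad j\ge1,\ l\ge0 .
$$

Fix one of positive probability. Condition on it and freeze $z_1,\dots,z_{t-1}$. What remains is a standard program in the components $t,\dots,N$, which we call the tail program. Its matrices are submatrices of $M$ and $H$. Its data are bounded by the constant $Cj$, where $C$ depends only on $M,H$. Its cost differs from $F$ by a bounded variable which does not involve the remaining decisions. Since $\sigma_{t+1}$ is bounded on $B_{jl}$, the tail of $z^{t+1}$ is a bounded feasible policy for it.

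The tail program has no descent ray. To see this, suppose it had one, with initial policy $y$ and direction $d$. Let $\tau$ be the first index $s$, if any, with $|z_s|\ge j+1$. On each event $\{\tau=s\}$ apply Lemma 3.3 to $z$ with

$$
w=(z_1,\dots,z_{s-1},0,\dots,0),\qquad\eta=\sigma+(j+1)\|M\|.
$$

This gives a moderate feasible policy which agrees with $z$ before $\tau$. On $B_{jl}$ it therefore agrees with $z$ before $t$. Replace its tail on $B_{jl}$ by $y$, and extend $d$ by zero. We obtain a descent ray of (2.3), contrary to assumption.

Proposition 4.3 now replaces the tail of $z^{t+1}$ on $B_{jl}$ by one bounded by a constant multiple of $j\le\sigma_t$. Doing this on every $B_{jl}$ defines $z^t$ and $\kappa_t$. For $B\in\mathcal G_t$ contained in $B_{jl}$,

$$
E[F(z^t);B]\le E[F(z^{t+1});B]\le E[F(z);B].
$$

On an event where $\sigma_t$ is bounded, $F(z^t)$ is bounded and $F(z)^+$ is integrable. We may therefore sum over $j,l$ to obtain (5.2).

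For $t=1$ the policy $z^1$ is moderate. Taking $B=\{\sigma\le j\}$ and letting $j\to\infty$ gives $J(z^1)\le J(z)$. So the infimum is unchanged by the additional restriction $|z|\le\kappa\sigma$, where $\kappa=\kappa_1$.

Let $f$ equal $F$ where this restriction and the constraints of (2.3) hold, and $+\infty$ elsewhere. Its sublevel sets are compact, and it is bounded below by a constant multiple of $-\sigma^2$. The existence theorem quoted above gives (i). ∎

In either case the infimum can be computed over moderate policies alone.

## 6. The objective function

We return to (2.1). The matrix $T$ may be random in this section.

**THEOREM 6.1.** *Under the variance condition there is a constant $C$, depending only on $W$, $D$ and the choice of integer variables, with the following properties. If $Z(x)$ is finite, it is attained by a policy with $|y|\le C\rho(1+|x|)$. In the continuous case, if $Z(x)$ and $Z(x')$ are both finite, then*

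$$
|Z(x)-Z(x')|\le C\,E\rho^2\,(1+|x|+|x'|)\,|x-x'|.
$$

*Proof.* The first assertion is Theorem 5.1 with $x$ frozen. For the second, let $y$ be that optimal policy and take $y'$ from (3.5). Put $z=(x,y)$ and $z'=(x',y')$. Up to constant factors, $|z'-z|$ is at most $\rho|x-x'|$ and $|z|+|z'|$ is at most $\rho(1+|x|+|x'|)$. The costs of $z'$ and $z$ differ by

$$
(z'-z)\cdot\big(D(z+z')+(c,q)\big).
$$

Taking expectations bounds $Z(x')-Z(x)$ from above as claimed. Now exchange $x$ and $x'$. ∎

For indefinite $D$, finite values and the value $-\infty$ can occur together. The cost $xy$ with $y\ge0$ gives $Z(x)=0$ for $x\ge0$ and $Z(x)=-\infty$ for $x<0$. Convexity restores Wets's dichotomy.

**THEOREM 6.2.** *Assume the variance condition, continuous variables, and $D$ positive semidefinite. Then $Z$ is convex, and on $K_2$ it is either finite everywhere or identically $-\infty$.*

*Proof.* The feasible pairs $(x,y)$ with $|y|/\rho$ bounded form a convex set on which the expected cost is finite and convex. By Theorem 5.1, $Z$ is the infimum over these $y$, so it is convex.

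If $Z(x)=-\infty$, there is a descent ray for frozen $x$; let $d$ be its direction. The expected cost along the ray is a polynomial in $\theta$ whose quadratic coefficient is $E[(0,d)\cdot D(0,d)]\ge0$. This coefficient must vanish. Hence $D(0,d)=0$ almost surely and $E[q\cdot d]<0$. The same $d$ then gives a descent ray from a moderate feasible policy for any $x'\in K_2$. ∎

## 7. Solvability and stability of the equivalent program

**THEOREM 7.1.** *Consider (2.1) with an arbitrary symmetric matrix $D$. Suppose that $T$ is fixed and that the entries of $b,c,q,p$ are bounded in absolute value by a constant $\rho\ge1$. In the mixed-integer case suppose that $A,T,W,D$ are rational. If the infimum is finite, then it is attained by a pair $(x,y)$ with*

$$
|x|\le\kappa\rho,\qquad|y|\le\kappa\rho\ \text{ a.s.}
$$

*In particular, the deterministic equivalent program is solvable. If the infimum is $-\infty$, there is a descent ray. The constant $\kappa$ depends only on $A,T,W,D$ and the choice of integer variables.*

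*Proof.* Apply Theorem 5.1 to $z=(x,y)$, with the first $n$ $\sigma$-fields trivial and $\sigma=\rho$. ∎

For two stages, $D=0$ and continuous variables, this gives Wets's Theorem 8.6. For a one-point probability space and continuous variables it gives the theorems of Frank and Wolfe and of Eaves. All solvable scenario approximations with the same matrices and the same $\rho$ have solutions in one ball, however many scenarios they use and however small their probabilities. We give no numerical estimate of $\kappa$, since (4.5) was obtained by compactness.

For two stages the matrices may vary to a limited extent.

**COROLLARY 7.2.** *Consider a two-stage program (2.1) with continuous variables and bounded $q,p$, in which $T,W,D$ are allowed to be random but take finitely many values. If the infimum of $Z$ under the first-stage constraints is finite, it is attained.*

*Proof.* Partition $\Omega$ into finitely many events $\Omega_i$, of probabilities $\pi_i>0$, on which the matrices are constant. Form the product of the corresponding conditional probability spaces. On it, introduce a separate recourse vector $y^i$ for each factor, impose the constraints of every factor, and add their costs with weights $\pi_i$. This program has fixed matrices and bounded data. Its inner minimization separates over $i$, so its objective is again $Z$. Theorem 7.1 applies. ∎

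The last result extends (D). It allows a random $T$ and does not require solvability.

**THEOREM 7.3.** *Assume the variance condition, continuous variables, and $D$ positive semidefinite. Suppose that $K_2$ is polyhedral and the infimum $v$ of (2.1) is finite. Then the equivalent program is stable: there is a vector $\pi$ such that*

$$
Z(x)+\pi\cdot(b-Ax)\ge v\quad\text{for all }x\in K_2,\ x\ge0 .
$$

*Proof.* Let $\varphi(b')$ be the infimum when $b$ is replaced by $b'$. It is convex by Theorem 6.2. Write $J$ for the expected cost. By Theorem 5.1 we need only consider pairs with $|y|/\rho$ bounded. Fix such a pair $z^0$ feasible for $b$, and put $a_0=J(z^0)-v$.

Let $z'=(x',y')$ be feasible for $b'$, where $s=|b'-b|\le1$. By Hoffman (1952), the distance to the solution set of a consistent finite linear system is at most a constant times the residual. Applied on the polyhedron $K_2\cap R^n_+$ and followed by (3.5), this gives a pair $z$ feasible for $b$ with $|z-z'|\le C\rho s$. Here and below the constants do not depend on $b'$ or $z'$.

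Let $a=(E[(z-z^0)\cdot D(z-z^0)])^{1/2}$. The midpoint of $z$ and $z^0$ is feasible, so

$$
v\le\tfrac12J(z)+\tfrac12J(z^0)-\tfrac14a^2 .
$$

Therefore $J(z)-v\ge\max(0,\tfrac12a^2-a_0)\ge s(\tfrac12a^2-a_0)$.

As $D$ is positive semidefinite, $E|D(z-z^0)|^2$ is at most a constant times $a^2$. Convexity and the Cauchy–Schwarz inequality give

$$
J(z')\ge J(z)+E[(2Dz+(c,q))\cdot(z'-z)]\ge J(z)-C'(1+a)s .
$$

The function $\tfrac12a^2-a_0-C'(1+a)$ is bounded below, say by $-L$. Thus $\varphi(b')\ge v-L|b'-b|$ near $b$.

A convex function which is finite at a point has a subgradient there unless some directional derivative is $-\infty$ [Rockafellar (1970), Thm. 23.3]. So $\varphi$ has a subgradient $\pi$ at $b$. For $x\in K_2$, $x\ge0$, we obtain $Z(x)\ge\varphi(Ax)\ge v+\pi\cdot(Ax-b)$. ∎

## 8. The limits of the hypotheses

In Examples 8.1–8.4 the infimum is finite and is not attained. The first-stage variables are always nonnegative.

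*Example 8.1 (cubic costs).* Let $\xi$ be uniform on $[0,1]$. Impose $x_2\le1$, $y\ge0$ and $y\ge x_2-\xi$, and take the cost $2x_1^2y-2x_1x_2+x_2+1$. Since $E(x_2-\xi)^+=x_2^2/2$,

$$
Z(x)=(x_1x_2-1)^2+x_2 .
$$

This is positive and has infimum $0$. A deterministic cubic which is bounded below on a polyhedron does attain its infimum [Andronov, Belousov and Shironin (1982)]. Thus two is the largest possible degree in Theorem 7.1, and the failure at degree three is caused by randomness.

*Example 8.2 (unbounded data).* Let $\xi$ be exponential with mean $1$. The cost $y$, with $y\ge0$ and $y\ge\xi-x$, gives $Z(x)=e^{-x}$. The cost $y^2-2\xi y$, with $0\le y\le x$, gives $Z(x)=2e^{-x}-2$. So neither the bound on $p$ nor the bound on $q$ can be replaced by the existence of all moments.

*Example 8.3 (random matrices).* Let $\xi$ have density $2s$ on $0<s<1$. After observing $\xi$, choose $y_1$ with $0\le y_1\le x$, at cost $\xi y_1^2-2y_1$. Then

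$$
Z(x)=-2+E\big[\xi\,((1/\xi-x)^+)^2\big],
$$

which exceeds $-2$ and tends to $-2$. Here only $D$ is random.

Now add a third stage which reveals $\beta\in\{0,1\}$, with $P(\beta=1\mid\xi)=\xi$. Impose $y_2=\beta y_1$ and use the fixed cost $y_2^2-2y_1$ instead. The function $Z$ is unchanged. So Corollary 7.2 fails for three stages, even with a convex cost and only two values of $W$.

*Example 8.4 (information which is not nested).* Let $\Omega=\{1,2,\dots\}$ with $P\{\omega\}=2^{-\omega}$. Require $y_1$ to be constant on $\{1,2\},\{3,4\},\dots$, and $y_2$ to be constant on $\{1\},\{2,3\},\{4,5\},\dots$. Minimize $E(y_1-y_2+(-1)^\omega)^2$ subject to $y_1\le x$.

Zero cost forces $y_1(\omega)=y_2(1)+\omega$ for odd $\omega$ and $y_2(\omega)=y_2(1)+\omega$ for even $\omega$. This violates the constraint. Truncating both functions at level $x$ gives costs tending to $0$ as $x\to\infty$. The nesting of the $\sigma$-fields is therefore needed.

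Wets (1974, §8) asked whether the deterministic equivalent of a stochastic program can have a finite duality gap. It can. The next example is a stochastic form of a phenomenon known in semi-infinite and conic programming [Duffin and Karlovitz (1965), Ben-Tal and Nemirovski (2001)].

*Example 8.5.* Let $(\xi_1,\xi_2)$ be uniform on the unit disc. Minimize $x_2$ subject to

$$
x_3-x_1=0,\qquad\xi_1x_1+\xi_2x_2-x_3+y=\xi_2,\qquad x\ge0,\ y\ge0 .
$$

This is a two-stage linear program with fixed recourse and bounded data, and

$$
K_2=\big\{x\mid x_3\ge\sqrt{x_1^2+(x_2-1)^2}\big\}.
$$

The feasible points are $(s,1,s)$, $s\ge0$, so the optimal value is $1$. The value of Wets's dual is

$$
\sup_\pi\ \inf\{x_2-\pi(x_3-x_1)\mid x\in K_2,\ x\ge0\}.
$$

The points $(s,0,\sqrt{s^2+1})$, $s\to\infty$, show that the inner infimum is at most $0$ for every $\pi$. It equals $0$ for $\pi=0$. The duality gap is therefore $1$. Since the feasible set is a half-line, the polyhedrality needed for stability must be that of $K_2$, as in Theorem 7.3.
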